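# Period Two for the Surrogate Iteration in Nonlinear Inverse Problems with Joint Sparsity Constraints, with an Application to Color Image Inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The surrogate iteration of Teschke and Ramlau depends on a constant $C$, which is taken so large that the surrogate majorizes the Tikhonov functional. We ask what the iteration does when $C$ is too small. We consider analytic operators, subject in infinite dimensions to a decay condition. For every $C>0$ and almost all data, we prove that along each bounded orbit the predicted data converge to a cycle of period at most two. The iterates do the same if the operator is injective or satisfies a standard nonlinearity condition with an arbitrary constant. The explicit thresholding iteration, in contrast, has orbits of all periods on an open set of data. We also determine the sharp thresholds for $C$ above which, for all data, bounded orbits converge to a point or to a two-cycle. The results are applied to color image inpainting.

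**MSC:** 47J06, 65K10, 37N40, 14P10, 94A08

**Keywords:** nonlinear inverse problems, joint sparsity, surrogate functionals, large step sizes, period two, color image inpainting

## 1 Introduction

A jointly sparse approximate solution of a nonlinear equation $T(g)=y$ is commonly sought by minimizing

$$J(g)=\|y-T(g)\|^2+2\Pi(g), \tag{1.1}$$

where the convex penalty $\Pi$ couples the channels of the coefficient sequence $g$. Building on [8, 11, 22, 23], Teschke and Ramlau [25] proposed the iteration

$$g_{k+1}\in\operatorname*{arg\,min}_g J^s(g,g_k),\qquad J^s(g,a)=J(g)+C\|g-a\|^2-\|T(g)-T(a)\|^2 . \tag{1.2}$$

Here $1/C$ acts as a step size. Up to frame constants they take $C=2\max\{M^2,L\sqrt{J(g_0)}\}$, where $M$ and $L$ are Lipschitz constants of $T$ and $T'$. Then $J^s$ majorizes $J$ and the values $J(g_k)$ decrease. However, these constants are rarely known, and for their inpainting operator on $L_2$ no finite $L$ exists. We therefore ask: *what does (1.2) do when $C$ is too small?*

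Experience with gradient methods suggests that anything may happen. Slightly beyond the stability threshold, gradient descent can have attracting two-cycles [20], and for larger steps it passes through period doubling to chaos [14]. The explicit thresholding iteration for (1.1), see [6], has orbits of all periods already for the gray value map of [25] on one pixel (Section 6).

Our main result is that (1.2) behaves differently. Let $T$ be analytic and satisfy the decay condition of Section 2, which is void in finite dimensions. Consider a bounded orbit whose residual norms are asymptotically at most $\rho$.

- For **every** $C>0$ and almost all $y$, the sequences $T(g_{2k})$ and $T(g_{2k+1})$ converge, however the minimizers in (1.2) are selected (Theorem 9). Under additional conditions the even and odd iterates converge as well (Theorem 10).
- For all $y$, the even and odd iterates converge if $C>\min\{M^2,L\rho\}$. The whole sequence converges if $C>\min\{M^2,(M^2+L\rho)/2\}$ (Theorem 5).
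- Neither threshold can be lowered. Below the first one there are exceptional data for which orbits rotate forever under every selection of minimizers (Theorem 6).

The starting point is that $J^s(g,a)+J(a)$ is symmetric in $g$ and $a$. Symmetric two-step energies go back to the period-two theorem of Goles and Olivos [12] for threshold networks, extended to continuous states by Marcus and Westervelt [21] and Koiran [15]. There the coupling is bilinear and the update is given by a monotone activation. For linear $T$, (1.2) is of a similar kind. For nonlinear $T$ and small $C$ the subproblems are nonconvex, and Theorem 6 shows that symmetry alone no longer forces period two. Surrogate methods have also been read as alternating minimization in [16], for majorizing surrogates. Litman [18] attaches a symmetric two-point function to gradient descent, as a generating function rather than a Lyapunov function.

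Convergence proofs based on the Kurdyka–Łojasiewicz inequality [1, 2, 4, 5] require a decrease that controls the step length. They cover the case $C>M^2$, and we use their summation argument throughout. For small $C$ such a decrease is unavailable. We replace it by an error bound valid for almost all data, a nonsmooth relative of Teissier's idealistic Bertini theorem [24]. For generic properties under linear perturbations in semialgebraic optimization, see [10].

Section 2 fixes the assumptions, and Section 3 derives the consequences of symmetry. Section 4 contains the thresholds and their sharpness. Section 5 treats arbitrary $C$, and Section 6 turns to color image inpainting.

## 2 Setup of the Problem

### 2.1 Operator and Penalty

All spaces are real. Let $\Lambda$ be a countable index set, $H=(\ell_2(\Lambda))^n$, $Y$ a separable Hilbert space, and $T:H\to Y$. We write $g_\lambda\in\mathbb R^n$ for the coefficients of $g$ and $|\cdot|$ for the Euclidean norm. The penalty is

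$$\Pi=\alpha\Psi+Q,\qquad \Psi(g)=\sum_{\lambda\in\Lambda}\omega_\lambda\|g_\lambda\|_q,\qquad Q(g)=\tfrac12\|Ag-b\|^2 ,$$

with $1\le q\le2$, $\omega_\lambda\ge c>0$, and $A$ bounded and linear. The term $Q$, which may vanish, accommodates the color misfit of [25] and quadratic Tikhonov penalties. We assume $\alpha>0$; for finite $\Lambda$ we also allow $\alpha=0$.

Put $K_r=\{\Psi\le r\}$. For finite $\Gamma\subset\Lambda$, let $V_\Gamma$ be the space of sequences supported in $\Gamma$. Throughout the paper we assume:

**(H1)** For all $g\in H$ and finite $\Gamma$, the map $V_\Gamma\ni h\mapsto T(g+h)\in Y$ is real analytic.

**(H2)** For all $r>0$ and $y\in Y$, all but finitely many $\lambda$ satisfy
$$\sup_{g,a\in K_r}\big|\partial_\lambda T(g)^*(y-T(a))-\partial_\lambda Q(g)\big|\le \alpha\omega_\lambda/2 .$$

Here $\partial_\lambda$ is the derivative with respect to $g_\lambda$. Condition (H2) is void for finite $\Lambda$. It holds if $\omega_\lambda\to\infty$ and $T$ is Lipschitz on bounded sets. It also holds if $Q=0$ and $T$ satisfies the continuity assumptions (2.9) of [25]. Indeed, these make $\{T'(g)^*(y-T(a)):g,a\in K_r\}$ relatively compact in $H$, so that its coordinates tend to zero uniformly.

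An *orbit* is any sequence satisfying (1.2) with $\Psi(g_0)<\infty$. It is *bounded* if $\sup_k(\|g_k\|+\|T(g_k)\|)<\infty$. A *two-cycle* is a pair $(g,a)$ such that $g$ minimizes $J^s(\cdot,a)$ and $a$ minimizes $J^s(\cdot,g)$. It is *proper* if $g\ne a$.

### 2.2 Two Facts on Definable Functions

"Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, see [9]. Analytic functions restricted to bounded balls are definable, and so is $\|\cdot\|_q$. For a sum $\Phi$ of a $C^1$ function and a finite convex function on $\mathbb R^d$, let $\partial\Phi$ be the gradient of the former plus the subdifferential of the latter. Put $|\partial\Phi|(z)=\operatorname{dist}(0,\partial\Phi(z))$. Besides cell decomposition and Sard's theorem for definable $C^1$ maps, we use the following results.

**(F1)** [3; 5, Lemma 6] Let such a $\Phi$ be definable on bounded balls, and let $Z$ be a compact ball. Then $\Phi$ takes finitely many values at its critical points in $Z$. For each $e\in\mathbb R$ there are $\delta>0$ and a concave increasing $C^1$ function $\varphi:(0,\delta)\to(0,\infty)$ with
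$$\varphi'(\Phi(z)-e)\,|\partial\Phi|(z)\ge1\qquad\text{for } z\in Z,\ e<\Phi(z)<e+\delta .$$

**(F2)** [19] The domain of a continuous definable real function $G$ can be partitioned into finitely many definable $C^1$ manifolds, called strata, on each of which $G$ is $C^1$ of constant rank, such that Thom's condition holds: if points $x_j$ of a stratum $S'$ converge to a point $x$ of a stratum $S$, and $\ker d(G|_{S'})(x_j)\to\mathcal T$, then $\ker d(G|_S)(x)\subset\mathcal T$.

## 3 Symmetry of the Surrogate Functional

Write $R(g)=T(g)-y$ and $R_k=R(g_k)$. Expanding the squares in (1.2) gives

$$E(g,a):=\tfrac12\big(J^s(g,a)+J(a)\big)=\tfrac C2\|g-a\|^2+\langle R(g),R(a)\rangle+\Pi(g)+\Pi(a). \tag{3.1}$$

**Lemma 1** *For every $C>0$, the values $e_k=E(g_k,g_{k-1})$ are non-increasing along each orbit. Every global minimizer of $E$ is a two-cycle.*

*Proof.* The iterate $g_{k+1}$ minimizes $E(\cdot,g_k)$, and $E$ is symmetric. Hence $e_{k+1}\le E(g_{k-1},g_k)=e_k$. The second claim follows from the same two facts. □

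In particular,
$$\alpha\Psi(g_k)\le e_1+\|R_k\|\,\|R_{k-1}\|. \tag{3.2}$$
So if $T$ is bounded and $\alpha>0$, every orbit is bounded. The next lemma adapts an argument known for linear problems, cf. [7].

**Lemma 2** *For each bounded orbit there is a finite set $\Gamma$ with $g_k\in V_\Gamma$ for all large $k$.*

*Proof.* We may assume that $\Lambda$ is infinite. By (3.2) the orbit lies in some $K_r$. Let $\Gamma$ be the set of exceptional indices in (H2). For $\lambda\notin\Gamma$ put $x=(g_k)_\lambda$ and $x'=(g_{k+1})_\lambda$. Minimality with respect to this coefficient gives
$$C(x'-x)+\alpha\omega_\lambda\xi=p,\qquad \xi\in\partial\|\cdot\|_q(x'),\quad |p|\le\alpha\omega_\lambda/2 .$$
Take the inner product with $x'$ and use $\langle\xi,x'\rangle=\|x'\|_q\ge|x'|$. Then either $x'=0$ or $|x'|\le|x|-\alpha c/(2C)$. All these coefficients therefore vanish for $k>2C\|g_0\|/(\alpha c)$. □

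From now on we discard finitely many iterates and work in $V=V_\Gamma$. Derivatives and subdifferentials are taken in $V$, and constants in $O(\cdot)$ do not depend on $k$. We have

$$\partial E(g,a)=\big[C(g-a)+T'(g)^*R(a)+\partial\Pi(g)\big]\times\big[C(a-g)+T'(a)^*R(g)+\partial\Pi(a)\big] \tag{3.3}$$

and

$$0\in C(g_{k+1}-g_k)+T'(g_{k+1})^*R_k+\partial\Pi(g_{k+1}). \tag{3.4}$$

If $g_{2k}$ and $g_{2k+1}$ converge, their limits form a two-cycle: for each $g\in H$ we may pass to the limit in $E(g_{k+1},g_k)\le E(g,g_k)$. If the two limits coincide, the limit satisfies the necessary condition for a minimizer of $J$ in every coefficient. This is because $J^s(\cdot,a)-J$ has vanishing partial derivatives at $a$.

**Lemma 3** *Let $\Phi$ be as in (F1). Let $z_k$ be bounded, and let $\varepsilon_k\ge0$ and real numbers $v_k$ satisfy, for some $\gamma,K>0$,*
$$v_{k+1}\le\Phi(z_k)\le v_k-\gamma\varepsilon_k^2,\qquad |\partial\Phi|(z_k)\le K\varepsilon_k .$$
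*Then $\sum_k\varepsilon_k<\infty$.*

*Proof.* The $v_k$ decrease to a finite limit $e$. If they reach it, then $\varepsilon_k=0$ eventually. Otherwise (F1) and concavity give, for large $k$,
$$\varphi'(v_{k+1}-e)\ge\varphi'(\Phi(z_k)-e)\ge 1/(K\varepsilon_k).$$
Hence $\Delta_k:=\varphi(v_{k+1}-e)-\varphi(v_{k+2}-e)\ge\gamma\varepsilon_{k+1}^2/(K\varepsilon_k)$. It follows that $2\varepsilon_{k+1}\le\varepsilon_k+(K/\gamma)\Delta_k$, and the $\Delta_k$ are summable. □

We cannot apply this lemma to the orbit itself, since $e_k-e_{k+1}$ need not control any step. We apply it to auxiliary points instead.

**Proposition 4** *For every $C>0$, every $y$ and every bounded orbit, there are $h_k\in V$ such that $\varepsilon_k:=\|h_k-g_{k-1}\|$ satisfies*
$$e_{k+1}\le E(h_k,g_k)\le e_k,\qquad |\partial E|(h_k,g_k)=O(\varepsilon_k),\qquad \sum_k\varepsilon_k<\infty .$$

*Proof.* Write $E(g,a)=E^0(g,a)+\alpha\Psi(g)+\alpha\Psi(a)$, where $E^0$ is analytic on $V\times V$. Let $\mathcal B\subset V$ be a ball containing the 1-neighborhood of the orbit. Let $\ell$ be a Lipschitz constant of $\nabla E^0$ on $\mathcal B\times\mathcal B$. Define

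$$h_k=\operatorname*{arg\,min}_{h\in V}\ \langle\nabla_1E^0(g_{k-1},g_k),h\rangle+\alpha\Psi(h)+\tfrac\beta2\|h-g_{k-1}\|^2, \tag{3.5}$$

with $\beta\ge\ell+2$ so large that $\varepsilon_k\le1$ for all $k$. Comparison with $h=g_{k-1}$ gives $E(h_k,g_k)\le e_k-\varepsilon_k^2$. Minimality of $g_{k+1}$ gives $e_{k+1}\le E(h_k,g_k)$.

The optimality condition for (3.5) provides an element of $\partial_1E(h_k,g_k)$ of norm at most $(\beta+\ell)\varepsilon_k$. By symmetry, $0\in\partial_2E(g_{k-1},g_k)$. Hence $\partial_2E(h_k,g_k)$ contains $\nabla_2E^0(h_k,g_k)-\nabla_2E^0(g_{k-1},g_k)$, which has norm at most $\ell\varepsilon_k$. Now apply Lemma 3 with $\Phi=E$, $z_k=(h_k,g_k)$ and $v_k=e_k$. □

## 4 Sharp Thresholds for Norm Convergence

**Theorem 5** *Consider a bounded orbit with $\limsup_k\|R_k\|\le\rho$. Let $M$ and $L$ be Lipschitz constants of $T$ and $T'$ on an open ball containing the closure of the orbit. If there is no such $L$, read $L\rho=\infty$.*

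*(i) If $C>\min\{M^2,(M^2+L\rho)/2\}$, then $\sum_k\|g_{k+1}-g_k\|<\infty$, and $g_k$ converges to a critical point of $J$.*

*(ii) If $C>\min\{M^2,L\rho\}$, then $\sum_k\|g_{k+1}-g_{k-1}\|<\infty$, and $(g_{2k},g_{2k+1})$ converges to a two-cycle.*

*Proof.* If $C>M^2$, then
$$J(g_{k+1})+(C-M^2)\|g_{k+1}-g_k\|^2\le J^s(g_{k+1},g_k)\le J(g_k).$$
By (3.4), $|\partial J|(g_{k+1})\le2(C+M^2)\|g_{k+1}-g_k\|$. Lemma 3 with $\Phi=J$, $z_k=g_{k+1}$ and $v_k=J(g_k)$ proves both claims in this case.

For the other cases, note that $h_k$ lies in the given ball for large $k$. Let $(u,v)\in\partial E(g,a)$ and $d=g-a$. By (3.3) and monotonicity of $\partial\Pi$,

$$\langle u-v,d\rangle\ge2C\|d\|^2-\Theta(g,a),\qquad \Theta(g,a):=\langle T'(a)d,R(g)\rangle-\langle T'(g)d,R(a)\rangle . \tag{4.1}$$

Suppose that, for some $\theta<2C$ and all large $k$,

$$\Theta(h_k,g_k)\le\theta\|h_k-g_k\|^2 . \tag{4.2}$$

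Then Proposition 4 and (4.1) give $\|h_k-g_k\|=O(\varepsilon_k)$. Thus $\|g_k-g_{k-1}\|=O(\varepsilon_k)$ is summable. Since
$$\Theta(g,a)=\langle T'(a)d,R(g)-R(a)\rangle+\langle(T'(a)-T'(g))d,R(a)\rangle\le(M^2+L\|R(a)\|)\|d\|^2,$$
condition (4.2) holds when $2C>M^2+L\rho$. This proves (i).

For (ii), put $d_k=g_{k+1}-h_k$. Proposition 4 supplies

$$u_k\in C(h_k-g_k)+T'(h_k)^*R_k+\partial\Pi(h_k),\qquad u_k=O(\varepsilon_k). \tag{4.3}$$

Subtracting this from (3.4) and pairing with $d_k$ yields

$$C\|d_k\|^2\le\|u_k\|\,\|d_k\|+\|R_k\|\,\|(T'(g_{k+1})-T'(h_k))d_k\| . \tag{4.4}$$

If $C>L\rho$, then $d_k=O(\varepsilon_k)$, and so $\|g_{k+1}-g_{k-1}\|=O(\varepsilon_k)$. □

Apart from the cases of equality, which we leave aside, these thresholds are optimal.

**Theorem 6** *Let $M,L,\rho,C>0$. In each of the following cases there is a finite-dimensional analytic problem, with $q=2$, $Q=0$, $\alpha>0$ and global Lipschitz constants at most $M$ and $L$, that has the stated property.*

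*(i) If $C<\min\{M^2,(M^2+L\rho)/2\}$, there is a proper two-cycle with residual norms at most $\rho$.*

*(ii) If $C<\min\{M^2,L\rho\}$, there is a nonempty open set of initial points from which every orbit is bounded, has residual norms $\rho$, and satisfies $\liminf_k\|T(g_{k+1})-T(g_{k-1})\|>0$.*

*Proof.* We use a single index $\lambda$ with weight one, and begin with (ii).

*Step 1: the operator.* Take $n=3$, $y=0$, and write $g=(z,w)\in\mathbb C\times\mathbb R$. Choose $\nu>0$ and $\kappa\in(0,1)$ with $C<\kappa^2\rho^2\nu^2$ and $\rho^2\nu^2<\min\{M^2,L\rho\}$. For even $N$ and small $\gamma>0$, set
$$\zeta(z)=z^Ne^{N(1-|z|^2)/2},\qquad \tau=N/\nu,\qquad \chi(w)=\frac{w^2}{1+w^2},$$
$$T(z,w)=\rho\Big(\kappa\,\zeta(z/\tau)\,e^{i\gamma\chi(w)},\ \sqrt{1-\kappa^2|\zeta(z/\tau)|^2}\Big).$$
Since $|\zeta|\le1$, the map $T$ is analytic, and $|T|\equiv\rho$.

Outside any neighborhood of the unit circle, $\zeta$ and its first two derivatives tend to zero uniformly as $N\to\infty$. Near the circle we have locally $\zeta=e^{N\phi}$ with $\phi=\log z+(1-|z|^2)/2$. On the circle, $\phi'(z)h=i\operatorname{Im}(\bar zh)$. Consequently, uniformly in $z$,
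$$\|\zeta'\|\le(1+o(1))N,\qquad \|\zeta''\|\le(1+o(1))N^2 .$$
Likewise, the radial derivative of $\zeta$ is $o(N)$, and the first two derivatives of $|\zeta|^2$ are $o(N)$ and $o(N^2)$.

We may therefore fix $N$ so that, for all small $\gamma$, the maps $T$ and $T'$ have Lipschitz constants at most $M$ and $L$, and $T(\cdot,0)$ is $\sqrt C$-Lipschitz on rays from the origin. We have
$$E(g,a)=\rho^2+\tfrac12\big(C|g-a|^2-|T(g)-T(a)|^2\big)+\alpha|g|+\alpha|a| .$$
Since $T$ is even in $z$, and $|T(z,w)-T(0,w')|$ does not depend on $w,w'$, it follows that

$$E\big((z,w),(z',w')\big)\ge\rho^2\quad\text{if } zz'=0,\ \text{ or if } w=w'=0 \text{ and } \operatorname{Im}(\bar zz')=0. \tag{4.5}$$

On the circle $|z|=\tau$, $w=0$, the tangential derivative of $T$ has norm $\kappa\rho\nu>\sqrt C$. So we can fix $\alpha>0$, independently of $\gamma$, such that $E(g,a)<\rho^2$ for two points $g,a$ of this circle. Finally fix $\gamma<1$ small, with $2\rho^2\gamma\le\alpha^2/(4\rho^2)$.

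*Step 2: the orbits.* Let $g_0=(z_0,w_0)$ be close to $a$, with $w_0>0$. Then $e_k\le e_1<\rho^2$. For $k\ge1$ this implies $|g_k|\le2\rho^2/\alpha$, and $z_k\neq0$ by (4.5). Stationarity in $w$ gives
$$Cw_k=w_{k+1}\big(C+\alpha/|g_{k+1}|+\delta_k\big),\qquad |\delta_k|\le2\rho^2\gamma .$$
Thus the $w_k$ are positive and decrease geometrically to zero.

Let $\theta_k=\arg(z_{k+1}/z_k)$ and $\beta_k=\gamma(\chi(w_k)-\chi(w_{k+1}))\in(0,1)$. The angle $\theta_k$ minimizes
$$\theta\mapsto-C|z_k||z_{k+1}|\cos\theta+A_k\cos(N\theta-\beta_k),$$
where $A_k=|T_1(g_k)||T_1(g_{k+1})|>0$ and $T_1$ is the complex component of $T$. Comparison with $-\theta_k$ gives $\sin N\theta_k\le0$. Stationarity gives
$$C|z_k||z_{k+1}|\sin\theta_k=Np_k,\qquad p_k:=A_k\sin(N\theta_k-\beta_k)=\operatorname{Im}\big(T_1(g_{k+1})\overline{T_1(g_k)}\big).$$
Every accumulation point of $(g_k,g_{k+1})$ has vanishing $w$-components and energy below $\rho^2$. By (4.5), the left side therefore stays away from zero. As $\beta_k\to0$, we obtain $\limsup_kp_k<0$. Claim (ii) follows from
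$$p_k+p_{k-1}=\operatorname{Im}\Big(\big(T_1(g_{k+1})-T_1(g_{k-1})\big)\overline{T_1(g_k)}\Big).$$

*Step 3: proof of (i).* If $C<L\rho$, use the same example. The coercive function $E$ has a global minimizer. It is off the diagonal, because $E\ge\rho^2$ there, so it is a proper two-cycle by Lemma 1.

If $C\ge L\rho$, choose $\rho_0\in(0,\rho)$ with $2C<M^2+L\rho_0$. Put $\nu^2=L/\rho_0$ and $\beta^2=2(C-L\rho_0+\epsilon)$, with $\epsilon>0$ small. Take $n=1$,
$$T(g)=(\rho_0e^{i\nu g},\beta g),\qquad y=(0,\beta).$$
The Lipschitz constants are $(2C-L\rho_0+2\epsilon)^{1/2}\le M$ and $L$. With $d=g-a$ and $m=(g+a)/2$,
$$E(g,a)\ge\Big[\tfrac12(L\rho_0-\epsilon)d^2+\rho_0^2\cos\nu d\Big]+\Big[\beta^2(m-1)^2+2\alpha m\Big],$$
with equality for $g,a\ge0$. The first bracket has second derivative $-\epsilon$ at zero. Its minimizers $d_\epsilon$ are therefore nonzero, and they tend to zero with $\epsilon$. The second bracket is minimal at $m=1-\alpha/\beta^2$. For small $\epsilon$ and $\alpha$, the pair $m\pm d_\epsilon/2$ is positive, minimizes $E$, and has residual norms below $\rho$. □

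## 5 Period Two for Arbitrary Constants

We now show that the rotation in Theorem 6(ii) requires exceptional data. Call a Borel set $\mathcal N\subset Y$ *negligible* if $\mathbb P(y\in\mathcal N)=0$ for every random element $y$ of $Y$ whose coordinates in some orthonormal basis are independent and have densities. This includes all nondegenerate Gaussian distributions. In finite dimensions, negligible means Lebesgue null.

Fix a finite $\Gamma$ and a compact ball $Z\subset V_\Gamma\times V_\Gamma$. For $z=(g,a)$ put $s(z)=T(g)+T(a)$. Displaying the dependence of $E$ on the data, we have

$$E_y(z)=E_0(z)-\langle y,s(z)\rangle+\|y\|^2 . \tag{5.1}$$

The idea is that a critical value of $E_y$ depends smoothly on generic $y$, and that its gradient determines $s$. To make this quantitative, we first reduce to finitely many data coordinates.

**Lemma 7** *Let $P_m$ be the projection onto the first $m$ vectors of an orthonormal basis of $Y$. There are $m$ and $K$ such that $\|s(z)-s(z')\|\le K\|P_m(s(z)-s(z'))\|$ for all $z,z'\in Z$.*

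*Proof.* This is trivial if $\dim Y<\infty$. Otherwise put $u(z,z')=s(z)-s(z')$, and suppose that the claim fails. Then there are $\zeta_j\in Z\times Z$ with $\|P_ju(\zeta_j)\|<\|u(\zeta_j)\|/j$. Along a subsequence, $\zeta_j\to\zeta$. The unit vectors $x_j=u(\zeta_j)/\|u(\zeta_j)\|$ converge weakly to zero.

The ring of real analytic germs at $\zeta$ is Noetherian. Hence the ideal generated by all $\langle u,v\rangle$, $v\in Y$, is generated by finitely many of them, say for $v_1,\dots,v_l$. Put $t_j=\sum_i|\langle x_j,v_i\rangle|$, so that $t_j\to0$. For every $v\in Y$ there is $K_v$ with $|\langle x_j,v\rangle|\le K_vt_j$ for large $j$. Thus $x_j/(t_j+1/j)$ is weakly bounded, while its norm tends to infinity. This contradicts the uniform boundedness principle. □

**Lemma 8** *For every $y$ outside a negligible set there is $j\in\mathbb N$ such that all $z,z'\in Z$ with $|E_y(z)-E_y(z')|<1/j$ satisfy*

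$$\|s(z)-s(z')\|\le j\big(|\partial E_y|(z)+|\partial E_y|(z')\big). \tag{5.2}$$

*Proof.* For fixed $j,z,z'$, the set of $y$ for which this implication holds is closed. The exceptional set is therefore Borel. Given an orthonormal basis, take $m$ from Lemma 7 and identify $P_mY$ with $\mathbb R^m$. By Fubini's theorem it suffices to prove the claim for $y=y_0+t$, with $y_0\in Y$ fixed and almost every $t\in\mathbb R^m$.

*Step 1: choice of $t$.* Put $\sigma=P_ms$ and $G_0(z,t)=E_{y_0}(z)-\langle t,\sigma(z)\rangle$. By (5.1), $G_0(\cdot,t)$ differs from $E_y$ by a constant. It is definable on $Z'\times\mathbb R^m$, where $Z'\supset Z$ is a bounded open ball. The set
$$\{(t,G_0(z,t)):z\in Z,\ 0\in\partial_zG_0(z,t)\}$$
is definable, and by (F1) it has finite fibers over $t$. By cell decomposition, $\mathbb R^m$ is covered up to a null set by finitely many open cells $W$, over each of which this set is a finite union of graphs of definable $C^1$ functions $e$.

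For each such pair $(W,e)$, apply (F2) to
$$G(z,t)=G_0(z,t)-e(t)\qquad\text{on } Z'\times W .$$
For a stratum $S$, the set $S_0=S\cap G^{-1}(0)$ is a definable $C^1$ manifold with tangent spaces $\ker d(G|_S)$. Discard the critical values of all the projections $S_0\ni(z,t)\mapsto t$. By Sard's theorem these form a null set. Fix a remaining $t\in W$.

*Step 2: an error bound.* We claim that if $z_j\to z$ in $Z$ and $G(z,t)=0$, then there is $K$ such that, for large $j$,

$$\|\sigma(z_j)+\nabla e(t)\|\le K\,|\partial E_y|(z_j). \tag{5.3}$$

Put $\tau_j=\nabla_tG(z_j,t)=-\sigma(z_j)-\nabla e(t)$. If the claim fails, then along a subsequence $\tau_j\ne0$, and there are $\xi_j\in\partial_zG(z_j,t)$ with $\|\xi_j\|/\|\tau_j\|\to0$. We may also assume that $\tau_j/\|\tau_j\|\to\tau$, that all $(z_j,t)$ lie in one stratum $S'$, and that $\ker d(G|_{S'})(z_j,t)\to\mathcal T$.

Since $G$ is a $C^1$ function plus a convex function of $z$, the vector $(\xi_j,\tau_j)$ is a Fréchet subgradient of $G$ at $(z_j,t)$. Testing along curves in $S'$ shows that it is orthogonal to $\ker d(G|_{S'})(z_j,t)$. Hence $(0,\tau)\perp\mathcal T$. Let $S$ be the stratum containing $(z,t)$. By (F2), $\mathcal T$ contains the tangent space of $S_0$ at $(z,t)$, and by the choice of $t$ this space projects onto $\mathbb R^m$. Thus $\tau=0$, contradicting $\|\tau\|=1$.

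*Step 3: conclusion.* Suppose that for every $j$ some $z_j,z_j'\in Z$ with $|E_y(z_j)-E_y(z_j')|<1/j$ violate (5.2). Since $s$ is bounded on $Z$, both $|\partial E_y|(z_j)$ and $|\partial E_y|(z_j')$ tend to zero. Along a subsequence, $z_j$ and $z_j'$ converge to critical points at which $G_0(\cdot,t)$ has the same value. This value is $e(t)$ for one of the functions $e$ of Step 1. Apply (5.3) to both sequences. The triangle inequality and Lemma 7 then give (5.2) with a fixed constant in place of $j$, a contradiction for large $j$. □

**Theorem 9** *Assume (H1) and (H2), and let $C>0$ be arbitrary. There is a negligible set $\mathcal N$, depending only on $T$, $\Pi$ and $C$, such that for $y\notin\mathcal N$ every bounded orbit satisfies*
$$\sum_k\|T(g_{k+1})-T(g_{k-1})\|<\infty .$$
*In particular, $T(g_{2k})$ and $T(g_{2k+1})$ converge in $Y$.*

*Proof.* Let $\mathcal N$ be the union of the exceptional sets of Lemma 8, over all finite $\Gamma$ and all centered balls $Z$ of integer radius. This is a countable union. The points $z_k=(h_k,g_k)$ of Proposition 4 lie in one such ball, and $E(z_k)$ converges. Hence (5.2) gives $s(z_{k+1})-s(z_k)=O(\varepsilon_k+\varepsilon_{k+1})$. Since $s(z_k)=T(g_{k-1})+T(g_k)+O(\varepsilon_k)$, we obtain

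$$T(g_{k+1})-T(g_{k-1})=O(\varepsilon_k+\varepsilon_{k+1}), \tag{5.4}$$

which is summable. □

To pass from the data to the coefficients, we may use the nonlinearity condition

$$\|T(g)-T(h)-T'(h)(g-h)\|\le K\|g-h\|\,\|T(g)-T(h)\| , \tag{5.5}$$

familiar from iterative regularization [13]. No smallness of $K$ is required.

**Theorem 10** *In the setting of Theorem 9, let $y\notin\mathcal N$ and consider a bounded orbit.*

*(i) The pairs $(g_{2k},g_{2k+1})$ converge to a two-cycle in each of the following cases: $T$ is injective; (5.5) holds with some $K$ on each bounded subset of each $V_\Gamma$; or $\Lambda$ is finite and $\alpha=0$.*

*(ii) Let $q=2$, with no further condition on $T$. For each $\lambda$, either $(g_{2k})_\lambda$ and $(g_{2k+1})_\lambda$ both converge to nonzero limits, or $|(g_k)_\lambda|\,|(g_{k+1})_\lambda|\to0$.*

*Proof.* For injective $T$, Theorem 9 leaves each of the two bounded subsequences in $V$ only one accumulation point.

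Under (5.5), exchanging $g$ and $h$ and adding gives
$$\|(T'(g)-T'(h))(g-h)\|\le2K\|g-h\|\,\|T(g)-T(h)\| .$$
By (4.4) and (5.4), $g_{k+1}-h_k=O(\varepsilon_k+\varepsilon_{k+1})$. So $\|g_{k+1}-g_{k-1}\|$ is summable.

For the remaining claims, subtract (4.3) at index $k+1$ from (3.4) at index $k-1$. Using $\|h_{k+1}-g_k\|=\varepsilon_{k+1}$ and (5.4), we find

$$C(g_{k+1}-g_{k-1})+\alpha(\xi_k-\xi_k')=O(\varepsilon_k+\varepsilon_{k+1}),\qquad \xi_k\in\partial\Psi(g_k),\quad\xi_k'\in\partial\Psi(h_{k+1}). \tag{5.6}$$

This settles the case $\alpha=0$.

Let $q=2$. Subgradients $\xi,\xi'$ of the Euclidean norm at $x,x'$ satisfy $|x|(\xi-\xi')=x-x'+(|x'|-|x|)\xi'$. Hence $|x|\,|\xi-\xi'|\le2|x-x'|$. With (5.6) this yields
$$\sum_k|(g_k)_\lambda|\,|(g_{k+1}-g_{k-1})_\lambda|<\infty .$$
The products $|(g_k)_\lambda|\,|(g_{k+1})_\lambda|$ therefore have finite variation and converge. If their limit is positive, then $|(g_k)_\lambda|$ is eventually bounded away from zero. In that case $|(g_{k+1}-g_{k-1})_\lambda|$ is summable. □

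For finite $\Lambda$, the proof of Theorem 9 does not need global minimization in (1.2). It uses only (3.4) and the inequality $E(g_{k+1},g_k)\le E(h_k,g_k)$. It thus applies to every bounded sequence in which $g_{k+1}$ is a critical point of the surrogate that is at least as good as the thresholding step (3.5) from $g_{k-1}$, for a fixed, sufficiently large $\beta$.

## 6 Application to Color Image Inpainting

Let $\Omega\subset\mathbb R^2$ be bounded. Let $\{\phi_\lambda\}\subset L_2(\Omega)$ be a family of bounded functions with upper frame bound $B$ and synthesis operator $F^*$. The model of [25] has $n=3$, $q=2$, $\alpha>0$ and

$$T(g)=f(u_g),\qquad u_g=\sum_{i=1}^3\eta_iF^*g^i,\qquad f(t)=\frac{1-\cos\pi t}2,\qquad Q(g)=\frac\mu2\|(F^*g-\bar x)\chi_D\|^2 .$$

The data are the gray value image $y=\bar v\in L_2(\Omega)$, and $\bar x$ contains the colors known on $D\subset\Omega$. The inpainting scheme (6.3) of [25] is the necessary condition for (1.2). For a frame of all of $L_2(\Omega)$, the operator $T$ is nowhere Fréchet differentiable, by the classical result on non-affine superposition operators in $L_2$. Our hypotheses do not require this differentiability.

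**Corollary 11** *Let $\Lambda$ be finite, or let $\omega_\lambda\to\infty$. For every $C>0$ and $\mu\ge0$, the minimizers in (1.2) exist and all orbits are bounded.*

*(i) Every orbit converges to a critical point of $J$ if*
$$C>\frac{\pi^2}8\,B|\eta|^2\big(1+\min\{1,\|1-2\bar v\|_\infty\}\big).$$

*(ii) For every $C>0$ and all $\bar v$ outside a negligible set, the gray value images $T(g_{2k})$ and $T(g_{2k+1})$ of every orbit converge in $L_2(\Omega)$. The coefficients obey the alternative of Theorem 10(ii).*

*Proof.* We have $\|f^{(j)}\|_\infty\le\pi^j$ and the $\phi_\lambda$ are bounded, so (H1) holds. The operator $T$ is bounded and Lipschitz with $M^2=\pi^2B|\eta|^2/4$, which gives (H2). The sets $K_r$ are compact, so minimizers exist, and (3.2) bounds the orbits. Theorems 9 and 10 give (ii), and Theorem 5 gives (i) when $C>M^2$.

For the other case of (i), write $s=u_g$ and $t=u_a$. Then
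$$\Theta(g,a)=\frac\pi4\int_\Omega(s-t)\Big[\sin\pi(s-t)-(1-2\bar v)(\sin\pi s-\sin\pi t)\Big]\le M^2\big(1+\|1-2\bar v\|_\infty\big)\|g-a\|^2 .$$
Thus (4.2) holds, and the proof of Theorem 5(i) applies. □

We close with two examples for the scalar one-pixel model $T=f:\mathbb R\to\mathbb R$, $\Pi(g)=\alpha|g|$.

**Example 12** The second alternative of Theorem 10(ii) can occur without convergence, on a whole interval of data. Let $C=\alpha=1/10$ and $y\in[1/4,3/4]$. The even function $E(\cdot,0)$ has a minimizer $t\in[0,1]$. Comparison with $g=1$ gives $f(t)\ge1-3/(20y)\ge y$, so $t>0$. Moreover,
$$E(g,t)-E(0,t)=\tfrac C2g^2-Ctg+\alpha|g|+f(g)(f(t)-y)\ge0 .$$
Hence $0,\pm t,0,\pm t,\dots$ is an orbit for every choice of signs. The gray values have period two, while the odd iterates need not converge. So Theorem 10(i) fails without some additional assumption.

**Example 13** Theorem 9 depends on the derivative in (3.4) being evaluated at $g_{k+1}$. Evaluating it at $g_k$ gives the explicit iteration
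$$g_{k+1}=S_{\alpha/C}\big(g_k+C^{-1}f'(g_k)(y-f(g_k))\big),$$
where $S$ denotes soft thresholding. For $y=1/2$, $\alpha=0$ and $C=3\pi/16$, this is the map $g\mapsto g+\frac23\sin2\pi g$. It has the three-cycle
$$\tfrac1{12}\ \mapsto\ \tfrac5{12}\ \mapsto\ \tfrac34\ \mapsto\ \tfrac1{12},$$
on which $f$ takes three different values. The multiplier of the cycle is $1-4\pi^2/3\ne1$. By the implicit function theorem, the cycle persists for all $y$ near $1/2$ and all small $\alpha\ge0$. By the theorem of Li and Yorke [17], the explicit iteration then has periodic orbits of every period.

For the same $C$, the same $\alpha>0$ and almost all of these $y$, Theorem 9 shows that along every orbit of (1.2) the gray values converge to a cycle of period at most two.
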